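# Start Offsets in Parallel Deterministic Status Updating: A Square-Root Floor on the Age of Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** The age of information (AoI) delivered by parallel sensors with constant service times can depend on their start offsets. We ask how far the choice of service times alone can protect against bad offsets. Time is slotted, $n$ sensors follow the zero-wait policy, and every service takes at least $T$ slots. We call the AoI minus $T$ the excess AoI. For two sensors we obtain the average AoI in closed form for all constant service times and offsets. For general $n$ we prove that, among constant service times, $T,T+1,\dots,T+n-1$ asymptotically minimize the worst-offset average excess AoI as $T\to\infty$. The minimum is asymptotic to $T/(n+1)$ when $n=o(\sqrt T)$, and it saturates at $\sqrt{\pi T/2}$ along an explicit curve. Random service times of at least $T$ slots achieve $T/(n+1)+O(1)$ for every $n$. The main tool is that, for arbitrary distinct service times, offsets have a vanishing effect on the tail of the excess AoI at thresholds up to $T^{1-\varepsilon}$. Finally, with distinct service times and the best offsets, the smallest possible maximum excess AoI is $T^{1/2+o(1)}$, but it exceeds $\sqrt T$ by a factor larger than any power of $\log T$.

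## I. Introduction

Remote monitoring and control depend on recent measurements. The age of information (AoI) quantifies this by the time since the newest delivered measurement was taken [1]. One way to lower it is to let several sensors report the same process in parallel.

Parallel servers with memoryless service were analyzed in [2], [3]. The authors of [4] showed that deterministic service can be either the best or the worst choice, depending on the queue. Under the zero-wait (ZW) policy [5], the work in [6] derived the AoI of continuous-time dual-queue systems with exponential and deterministic service. Chen et al. [7] solved the slotted system with one geometric and one deterministic queue (Geo-D). They compared it with two geometric queues (Geo-Geo) and two deterministic queues (D-D), and found that randomness usually helps. More general slotted dual-queue systems were treated by absorbing Markov chains in [8]. Periodic operation has also been studied for clocked subsystems in series [9] and for schedule sequences on a shared channel [10].

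The D-D benchmark in [7] has equal service times and starts the sensors one slot apart. They then remain almost synchronized forever. Random service thus has two advantages in that comparison: some services are shorter than average, and the start offsets are forgotten. This raises a question that appears not to have been studied. *Can sensors with constant service times obtain the second advantage by running at slightly different speeds, and at what cost?*

For pairwise coprime service times, the Chinese remainder theorem removes the offsets. However, many nearby integers necessarily share factors, and the AoI then depends on how blocks of residue classes overlap. The closest mathematical work concerns covering systems. Filaseta et al. [11] proved a product law for the least uncovered density when each large modulus in a suitable range contributes one residue class. Their non-covering theorems allow a subpolynomial number of classes per modulus. Here each modulus near $T$ contributes a block that may contain $\sqrt T$ or more classes. We use the conditioning on small prime factors from [11, Lemma 3.1]. For the maximum AoI we adapt the distortion method of Balister et al. [13], which builds on Hough's work [12].

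The contributions are as follows. Throughout, every service takes an integer number of slots, at least $T$.

1. We derive the exact average AoI of the D-D system for arbitrary service times and offsets (Theorem 1).
2. For any distinct constant service times and any offsets, we show that the AoI tail is asymptotically the product of the individual tails, at all thresholds up to $T+T^{1-\varepsilon}$ (Theorem 2).
3. We determine the best worst-offset average excess AoI of $n$ constant-service sensors up to a factor $1+o(1)$ as $T\to\infty$, uniformly in $n$ (Theorem 3). It matches the optimum for random service if and only if $n=o(\sqrt T)$.
4. For distinct constant service times and optimized offsets, we show that the least maximum excess AoI is $T^{1/2+o(1)}$ and is at least $\sqrt T\exp((\frac12-o(1))\sqrt{\log T\log\log T})$ (Theorem 4).

Section II gives the model. Sections III and IV treat the average and the maximum AoI. Section V relates the results to continuous time, Section VI evaluates the formulas, and Section VII concludes.

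## II. System Model

### A. Parallel-Queue Model

Consider $n$ sensors that report one process to a monitor. Each generates a new update as soon as its previous one is delivered, and the monitor keeps the freshest update. Every service requires at least $T$ slots. The designer may lengthen a service but may not shorten it.

A deterministic sensor is a ZW/D/1 queue with a constant integer service time $m\ge T$, called its *period*, and an integer offset $\phi$. With the slot convention of [7], its own updates give the age

$$
\Delta_m[t]=m+1+\big((t-\phi)\bmod m\big). \tag{1}
$$

The AoI $\Delta[t]$ at the monitor is the minimum of the sensors' ages.

For comparison, a random sensor starts at a slot $\phi$ and draws i.i.d. service times, independently of the other sensors, from a finitely supported law on $\{T,T+1,\dots\}$. It gains nothing from services shorter than $T$, so the comparison isolates the value of forgetting the offsets.

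### B. Performance Metric

The *excess AoI* is $X[t]=\Delta[t]-T$. Let $\overline X$ be the long-run time average of its expectation, and put $\overline\Delta=T+\overline X$. Define

$$
\mathcal E_{\rm D}(n,T)=\inf_{\text{periods}\ \ge T}\ \max_{\text{offsets}}\ \overline X ,
$$

where periods may be repeated. Define $\mathcal E_{\rm R}(n,T)$ in the same way for random sensors.

For deterministic sensors, $\mathbb P$ and $\mathbb E$ refer to a slot $t$ chosen uniformly modulo a common multiple of all moduli in use. Thus $\overline X=\sum_{k\ge0}\mathbb P(X>k)$. We write $\tau(m)$ for the number of divisors of $m$, and $z_+=\max(z,0)$. Unless stated otherwise, limits are taken as $T\to\infty$.

## III. Average AoI of Parallel Deterministic Queues

### A. Residue-Class Analysis

Fix an integer $k\ge0$. By (1), the event $A_m=\{\Delta_m\le T+k\}$ is a block of

$$
\ell_m=\min\{m,(T+k-m)_+\}
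$$

consecutive residues modulo $m$. Its probability $q_m=\ell_m/m$ is nonincreasing in $m$ and is at most $k/T$. The event $X>k$ occurs exactly when no $A_m$ occurs.

For a set $\mathcal M$ of distinct periods, put

$$
H_{\mathcal M}(k)=\prod_{m\in\mathcal M}(1-q_m).
$$

This is the mean of $\mathbb P(X>k)$ over independent uniform offsets. The following lemma controls fixed offsets.

**Lemma 1.** (a) Let $M\ge1$ and $g=\gcd(m,M)$. For a sensor with period $m$ and offset $\phi$,

$$
\mathbb P(A_m\mid t\bmod M)=\frac gm\Big(\Big\lfloor\frac{\ell_m}{g}\Big\rfloor+\mathbf 1\{(t-\phi)\bmod g<\ell_m\bmod g\}\Big). \tag{2}
$$

This random variable differs from $q_m$ by at most $g/m$, and its variance is at most $gq_m/m$.

(b) For two sensors with periods $m,m'$ and $g=\gcd(m,m')$, the events $A_m,A_{m'}$ are independent given $t\bmod g$. Their covariance is at most $g^2/(mm')$ in absolute value.

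*Proof.* See Appendix A.

### B. Average AoI of the D-D System

Let the periods be $T_A\le T_B$. If $T_B\ge2T_A$, the slower sensor never lowers the AoI. The remaining case is as follows.

**Theorem 1.** Suppose $T_A\le T_B<2T_A$. Put $g=\gcd(T_A,T_B)$, $h=2T_A-T_B$ and $d=(\phi_B-\phi_A)\bmod g$. Then

$$
\overline\Delta_{\text{D-D}}=\frac{3T_A+1}{2}-\frac{h}{T_AT_B}\Big[\frac{h^2-g^2}{6}+d(g-d)\Big]. \tag{3}
$$

*Proof.* At a threshold $x$, write $q_A,q_B$ for the probabilities of the two blocks. Then $\mathbb P(\Delta>x)$ equals $(1-q_A)(1-q_B)$ plus the covariance of the blocks. The products sum over $x\ge0$ to

$$
\frac{3T_A+1}{2}-\sum_{i=0}^{h}\frac{i(h-i)}{T_AT_B}=\frac{3T_A+1}{2}-\frac{h^3-h}{6T_AT_B}.
$$

The covariance vanishes unless $T_B\le x<2T_A$. In this range both block lengths are congruent to $r=x\bmod g$. By Lemma 1, the covariance is

$$
\frac{g^2}{T_AT_B}\Big[\frac{(r-d)_++(r-g+d)_+}{g}-\frac{r^2}{g^2}\Big].
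$$

Its sum over $r=0,\dots,g-1$ is $\frac{g}{T_AT_B}\big[\frac{g^2-1}{6}-d(g-d)\big]$. Each value of $r$ occurs $h/g$ times, which gives (3). ∎

For $T_A=T_B=T$ and $d=1$, formula (3) gives the benchmark $3T/2-1/2+1/T$ of [7]. For periods $T\ge2$ and $T+1$ it gives, for every offset,

$$
\overline\Delta_{\text{D-D}}=\frac{4T}{3}+\frac76-\frac1{T+1}. \tag{4}
$$

The Geo-Geo system with rates $1/T$ has average AoI asymptotic to $5T/4$ [7]. Slowing one deterministic sensor by a single slot therefore closes two thirds of the asymptotic gap between the two benchmarks.

### C. AoI Distribution for Distinct Periods

The next theorem needs no coprimality and no bound on the number of sensors.

**Theorem 2.** Fix $0<\varepsilon<1$. Then

$$
\mathbb P(X>k)=H_{\mathcal M}(k)+o(1),
$$

uniformly over all finite sets $\mathcal M$ of distinct periods at least $T$, all offsets, and all integers $0\le k\le T^{1-\varepsilon}$.

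*Proof.* Periods at least $T+k$ have empty blocks. We may therefore assume $\mathcal M\subset[T,T+k)$, and then every $q_m\le T^{-\varepsilon}$.

*Step 1: Bounded total weight.* It suffices to treat $\sum_mq_m\le\Lambda$ for each fixed $\Lambda\ge2$. Indeed, if the sum is larger, take a subfamily whose sum lies in $[\Lambda-1,\Lambda]$. The result for this subfamily bounds both $\mathbb P(X>k)$ and $H_{\mathcal M}(k)$ by $e^{1-\Lambda}+o(1)$, and $\Lambda$ can be arbitrarily large.

*Step 2: Removing exceptional periods.* Fix an integer $r\ge2$ and set

$$
\eta=\frac{\varepsilon}{4r},\qquad W=T^{1-\varepsilon/2}\ge k,\qquad \tau_*=\max_{j\le(2T)^r}\tau(j).
$$

The divisor bound gives $\tau_*=T^{o(1)}$. Call an integer $d$ *popular* if

$$
\sum_{m\in\mathcal M,\ d\mid m}q_m\ge T^{-\eta}.
$$

These sums add up to at most $\Lambda\tau_*$ over all $d$. Hence at most $\Lambda\tau_*T^\eta$ integers are popular.

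Delete every period of the form $c\cdot\operatorname{lcm}(d_1,\dots,d_r)$, where $c\le2T^{\varepsilon/2}$ is a positive integer and the $d_i$ are popular and not necessarily distinct. At most $T^{3\varepsilon/4+o(1)}$ periods are deleted. Their $q_m$ sum to $o(1)$, so both sides of the theorem change by $o(1)$. From now on we use only the remaining periods, and keep the original meaning of "popular".

Call a pair of periods *rare* if its gcd is not popular. Then

$$
\sum_{\{m,m'\}\text{ rare}}q_mq_{m'}\le\sum_mq_m\sum_{\substack{d\mid m\\ d\text{ not popular}}}\ \sum_{m':\,d\mid m'}q_{m'}\le\Lambda\tau_*T^{-\eta}. \tag{5}
$$

*Step 3: Intersections.* For a set $\mathcal S$ of periods, write $A_{\mathcal S}=\bigcap_{m\in\mathcal S}A_m$ and $q_{\mathcal S}=\prod_{m\in\mathcal S}q_m$. We prove by induction that

$$
e_j:=\sum_{|\mathcal S|=j}\big|\mathbb P(A_{\mathcal S})-q_{\mathcal S}\big|\le T^{-\eta+o(1)},\qquad 1\le j\le r. \tag{6}
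$$

Clearly $e_1=0$. Let $j\ge2$. Call $\mathcal S$ *tight* if

$$
\gcd\big(m,\operatorname{lcm}(\mathcal S\setminus\{m\})\big)>W\quad\text{for every }m\in\mathcal S.
$$

A set that is not tight can be written as $\mathcal S'\cup\{m\}$, with $M=\operatorname{lcm}\mathcal S'$ and $g=\gcd(m,M)\le W$. The event $A_{\mathcal S'}$ depends only on $t\bmod M$, so Lemma 1(a) gives

$$
|\mathbb P(A_{\mathcal S})-q_{\mathcal S}|\le q_m|\mathbb P(A_{\mathcal S'})-q_{\mathcal S'}|+\mathbb P(A_{\mathcal S'})\frac gT .
$$

At most $k/g+1$ periods are multiples of a given $g$. For fixed $\mathcal S'$, the sum of $g/T$ over the admissible $m$ is therefore at most

$$
\sum_{g\mid M,\ g\le W}\Big(\frac kg+1\Big)\frac gT\le 2\tau_*T^{-\varepsilon/2}.
$$

Also $\sum_{\mathcal S'}\mathbb P(A_{\mathcal S'})\le\Lambda^{j-1}+e_{j-1}=O(1)$. So the sets that are not tight contribute at most $\Lambda e_{j-1}+T^{-\varepsilon/2+o(1)}$ to $e_j$.

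Now let $\mathcal S$ be tight. Then $j\ge3$, because two distinct periods have gcd less than $k\le W$. For $m\in\mathcal S$,

$$
\gcd\big(m,\operatorname{lcm}(\mathcal S\setminus\{m\})\big)=\operatorname{lcm}\{\gcd(m,m'):m'\in\mathcal S\setminus\{m\}\}.
$$

The quotient of $m$ by this number is less than $2T/W=2T^{\varepsilon/2}$. Since $m$ was not deleted, some pair $\{m,m'\}\subset\mathcal S$ is rare.

Remove a third element $m''$ from $\mathcal S$. This leaves a set $\mathcal S'$ containing a rare pair. Given $\mathcal S'$, there are at most $\tau_*$ possibilities for $m''$: it is a multiple of a divisor of $\operatorname{lcm}\mathcal S'$ exceeding $W$, and each such divisor has at most one multiple in $[T,T+k)$. Moreover,

$$
|\mathbb P(A_{\mathcal S})-q_{\mathcal S}|\le\mathbb P(A_{\mathcal S'})+q_{\mathcal S'}\le2q_{\mathcal S'}+|\mathbb P(A_{\mathcal S'})-q_{\mathcal S'}|.
$$

By (5), tight sets contribute at most $\tau_*(2\Lambda^{j-2}\tau_*T^{-\eta}+e_{j-1})$. This proves (6).

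*Step 4: Inclusion–exclusion.* Apply the Bonferroni inequalities to the events $A_m$, and also to independent events with the same probabilities. The result is

$$
|\mathbb P(X>k)-H_{\mathcal M}(k)|\le\sum_{j\le r}e_j+\frac{2\Lambda^r}{r!}.
$$

Let $T\to\infty$ and then $r\to\infty$. ∎

Some restriction on the threshold is necessary. For periods $2g$ and $3g$ with $g$ even, the covariance in the proof of Theorem 1 shows that $\mathbb P(\Delta>7g/2)$ changes by $1/12$ between $d=0$ and $d=g/2$.

### D. Optimal Periods Under Worst-Case Offsets

For the consecutive periods $T,\dots,T+n-1$, the mean of $\overline X$ over the offsets is

$$
I(n,T)=\sum_{k=0}^{T-1}H(k),\qquad H(k)=\prod_{i=0}^{n-1}\Big(1-\frac{(k-i)_+}{T+i}\Big). \tag{7}
$$

To pass from Theorem 2 to averages, we need to control large thresholds.

**Lemma 2.** Consider the periods $T,\dots,T+n-1$ with $n\le\sqrt T$ and arbitrary offsets. Put $Q=\operatorname{lcm}(1,\dots,n)$, $s_m=\gcd(m,Q)$ and $\sigma=T/n$.

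(a) The events $A_m$ are independent given $t\bmod Q$.

(b) $\sum_m\log s_m\le n(\log n+O(1))$.

(c) For large $T$ and $2n\le k\le T$,

$$
\mathbb P(X>k)=O\Big(\frac{\sigma^2}{k^2}+T^{-1/4}\frac\sigma k\Big).
$$

The implied constants are absolute.

*Proof.* See Appendix B.

**Theorem 3.** For the periods $T,\dots,T+n-1$, we have $\overline X=(1+o(1))I(n,T)$, uniformly in $n\ge1$ and in the offsets. Moreover, uniformly in $n$,

$$
I(n,T)\le\mathcal E_{\rm D}(n,T)\le(1+o(1))I(n,T). \tag{8}
$$

In particular,

$$
\mathcal E_{\rm D}(n,T)\sim
\begin{cases}
T/(n+1),& n=o(\sqrt T),\\
\Phi(c)\sqrt T,& n/\sqrt T\to c\in(0,\infty],
\end{cases} \tag{9}
$$

where

$$
\Phi(c)=\int_0^ce^{-z^2/2}\,dz+\frac{e^{-c^2/2}}{c},\qquad\Phi(\infty)=\sqrt{\frac\pi2}.
$$

*Proof. Lower bound in (8).* Take any $n$ periods. Give sensors with equal periods the same offset, and choose the offsets of different periods independently and uniformly. The mean of $\overline X$ is then $\sum_kH_{\mathcal M}(k)$, where $\mathcal M$ is the set of periods used.

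This set has at most $n$ elements, and its $i$-th smallest element is at least $T+i-1$. Since $q_m$ is nonincreasing in $m$, we have $H_{\mathcal M}(k)\ge H(k)$ for $0\le k<T$. Some choice of offsets therefore gives $\overline X\ge I(n,T)$.

*Consecutive periods.* Put $n_0=\min(n,\lfloor\sqrt T\rfloor)$ and $\sigma=T/n_0$. For $k\le\sigma/4$,

$$
H(k)\ge1-\min(n,k)\,k/T\ge3/4.
$$

Thus $I(n,T)\ge3\sigma/16$. It suffices to show that $\overline X-I(n,T)=o(\sigma)$. Only thresholds $k<T$ matter, because the sensor of period $T$ ensures $X\le T$.

Fix $\kappa\ge2$. Removing sensors can only increase $X$, so Lemma 2(c) may be applied to the first $n_0$ sensors. Since $\kappa\sigma\ge2n_0$, it gives

$$
\sum_{\kappa\sigma\le k<T}\mathbb P(X>k)=O\Big(\frac\sigma\kappa+\sigma T^{-1/4}\log T\Big). \tag{10}
$$

Averaging over offsets gives the same bound for $H(k)$.

We next show that $\mathbb P(X>k)-H(k)\to0$ uniformly for $k<\min(\kappa\sigma,T)$. Fix $0<\varepsilon<1/2$.

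- If $n\ge T^\varepsilon$, then $\kappa\sigma\le T^{1-\varepsilon/2}$ for large $T$, and Theorem 2 applies.
- If $n<T^\varepsilon$, Lemma 2(b) shows that for large $T$ at most $3\varepsilon n$ periods have $s_m>\sqrt T$. Removing them changes each of the two probabilities by at most $3\varepsilon nk/T\le3\varepsilon\kappa$. By Lemmas 2(a) and 1(a), the remaining events are conditionally independent, with conditional probabilities within $T^{-1/2}$ of $q_m$. The total error is at most $6\varepsilon\kappa+T^{\varepsilon-1/2}$.

Since $\varepsilon$ is arbitrary, the uniform convergence follows. Together with (10), it gives $|\overline X-I(n,T)|\le O(\sigma/\kappa)+o(\sigma)$. Letting $\kappa\to\infty$ proves the first assertion, and hence the upper bound in (8).

*Evaluation of $I(n,T)$.* Each factor in (7) lies between $1-k/T$ and $1-(k-n)_+/(T+n)$. Comparison with integrals gives

$$
\frac T{n+1}\le I(n,T)\le n+1+\frac{T+n}{n+1}.
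$$

This settles the case $n=o(\sqrt T)$.

If $n/\sqrt T\to c\in(0,\infty]$, then for each $z\ge0$,

$$
H(\lfloor z\sqrt T\rfloor)\to\exp\Big(-\frac{z^2-(z-c)_+^2}{2}\Big).
$$

The bound $H(k)\le\exp(-\min(n,k)k/(4T))$ justifies dominated convergence. The integral of the limit over $z\ge0$ is $\Phi(c)$. ∎

### E. Discussions

For $n=2$, the periods $T$ and $T+1$ are coprime and attain the lower bound in (8). Thus (4) is the exact optimum for two deterministic sensors.

For large $n$, the floor $\sqrt{\pi T/2}$ persists even if the offsets can be optimized, provided the periods are distinct. To see this, add the missing periods in $[T,2T)$, which can only lower the AoI. Periods at least $2T$ are then useless, and Theorem 3 applies. For this full family, Theorem 2 gives the Rayleigh law $\mathbb P(X>z\sqrt T)\to e^{-z^2/2}$ for all offsets.

Random service has no square-root floor.

**Proposition 1.** For all $n$ and $T$,

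$$
\mathcal E_{\rm R}(n,T)=\sum_{k=0}^{T-1}\Big(1-\frac kT\Big)^n\in\Big[\frac T{n+1},\ \frac T{n+1}+1\Big].
$$

*Proof.* Consider a sensor with service time $S$, and let $d$ be the gcd of its support. By the discrete renewal theorem, its age distribution converges along each residue class of slots modulo $d$. The average of these $d$ limits is the law of $S+R$, where $R$ is independent of $S$ and $\mathbb P(R=r)=\mathbb P(S\ge r)/\mathbb E S$ for $r\ge1$.

Since $S\ge T$, we have $\mathbb P(S+R\le T+k)\le k/T$. Choosing each sensor's offset independently and uniformly modulo its own $d$ gives the lower bound.

Conversely, let $S=T+1$ with probability $\theta\in(0,1)$, and $S=T$ otherwise. Then $d=1$, so the offsets have no effect. As $\theta\to0$, the variable $S+R-T$ becomes uniform on $\{1,\dots,T\}$, and the lower bound is approached. The stated interval follows by comparing the sum with an integral. ∎

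When $n/\sqrt T\to c\in(0,\infty)$, the ratio $\mathcal E_{\rm D}/\mathcal E_{\rm R}$ tends to $c\Phi(c)$. This function tends to $1$ as $c\to0$ and has derivative $\int_0^ce^{-z^2/2}dz>0$. When $n/\sqrt T\to\infty$, the ratio tends to infinity. Consequently,

$$
\mathcal E_{\rm D}(n,T)\sim\mathcal E_{\rm R}(n,T)\quad\Longleftrightarrow\quad n=o(\sqrt T). \tag{11}
$$

As in [7], "deterministic" here means a constant service time. Sensors that follow a varying preprogrammed schedule are outside the model.

## IV. Maximum AoI with Distinct Periods

Deterministic channels also offer a hard bound on the AoI. If all offsets coincide, then $\max_tX[t]\ge T$, so a useful bound requires good offsets. Sensors with equal periods can simply be staggered. For distinct periods, define

$$
K^*(T)=\min_{\text{distinct periods}\ \ge T}\ \min_{\text{offsets}}\ \max_tX[t],
$$

with any finite number of sensors allowed.

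The average excess AoI can be of order $\sqrt T$, and it has a Rayleigh limit. This might suggest that $K^*(T)$ exceeds $\sqrt T$ by only a logarithmic factor. We show that the factor is much larger. Put

$$
L=L(T)=\exp\sqrt{\log T\log\log T}.
$$

### A. Number-Theoretic Preliminaries

An integer is *$y$-smooth* if none of its prime factors exceeds $y$. Let $\Psi(z,y)$ count the $y$-smooth positive integers up to $z$. We use three published results.

- **(F1)** [14] With $u=\log z/\log y$, we have $\Psi(z,y)=z\,u^{-(1+o(1))u}$ as $u\to\infty$, uniformly for $y\ge(\log z)^2$.
- **(F2)** [15] For a fixed integer $r\ge1$ and $\sqrt T\le K\le T$, we have $\sum_{T\le m<T+K}\tau(m)^r=O_r\big(K(\log T)^{2^r-1}\big)$.
- **(F3)** [16, Corollary 1] For each $\varepsilon>0$ there is a constant $C(\varepsilon)$ such that, for all large $T$, the interval $[T,T+C(\varepsilon)\sqrt T]$ contains at least $\sqrt T(\log T)^{-4}$ integers that are $T^\varepsilon$-smooth.

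**Lemma 3.** Fix $0<\gamma<2$. Uniformly for $\gamma\le a\le2$ and $\sqrt T L^{-3}\le J\le\sqrt T L$, an interval of length $J$ contained in $(J,\infty)$ has at most $JL^{-1/(4a)+o(1)}$ integers that are $L^a$-smooth.

*Proof.* See Appendix C.

### B. Bounds on the Maximum AoI

**Theorem 4.** As $T\to\infty$,

$$
\sqrt T\,L^{1/2-o(1)}\le K^*(T)\le T^{1/2+o(1)}. \tag{12}
$$

In addition, as $U\to\infty$, each interval $[U,2U)$ contains an integer $T$ with

$$
K^*(T)\le\sqrt T\,L^{1/\sqrt2+o(1)}. \tag{13}
$$

*Proof of the lower bound.* Fix $0<\gamma<1/8$ and set

$$
K=\lfloor\sqrt T L^{1/2-\gamma}\rfloor,\qquad j=\lceil3+2/\gamma\rceil,\qquad\eta=\gamma/(2j).
$$

At the threshold $k=K$, only periods in $[T,T+K)$ matter. We may assume all are present, with arbitrary offsets. We construct a probability measure $\nu$ on slots for which $\nu(\bigcup_mA_m)=o(1)$. Some slot then has $X[t]>K$.

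*Step 1: Grouping by the largest prime factor.* Let $N_p$ be the number of periods whose largest prime factor is $p$. Suppose $p=L^a$ with $\gamma<a\le2$. The quotients $m/p$ are $p$-smooth and lie in an interval of length $K/p$. Lemma 3 gives

$$
N_p\le KL^{-a-1/(4a)+o(1)}\le KL^{-1+o(1)}.
$$

For $p>L^2$, the last bound follows from $N_p\le K/p+1$. Since $K^2/T\le L^{1-2\gamma}$, for large $T$ we have

$$
\frac{N_pK}{T}\le L^{-\gamma}\quad(p>L^\gamma),\qquad\sum_p\frac{N_pK}{T}\le L. \tag{14}
$$

Call $m$ *regular* if $\tau(m)\le L^\eta$ and its largest prime factor exceeds $L^\gamma$. Let $\mathcal R_p$ be the set of regular periods with largest prime factor $p$, and put $B_p=\bigcup_{m\in\mathcal R_p}A_m$.

*Step 2: The distorted measure.* Work modulo the lcm of all periods. By the Chinese remainder theorem, a slot has one prime-power coordinate $t_p$ for each prime $p$ dividing this lcm. Choose the coordinates in increasing order of $p$.

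Given the earlier coordinates, let $\alpha_p$ be the fraction of values of $t_p$ that make $B_p$ occur. If $\alpha_p\le1/2$, choose $t_p$ uniformly among the other values. Otherwise choose it uniformly among all values. Call the resulting measure $\nu$. Then

$$
\nu(B_p)\le\nu(\alpha_p>1/2)\le2^j\,\mathbb E_\nu\alpha_p^j. \tag{15}
$$

Each conditional probability in this construction is at most twice the uniform one. If $F\ge0$ depends on only $w$ coordinates, it follows that

$$
\mathbb E_\nu F\le2^w\,\mathbb EF. \tag{16}
$$

An integer with $w$ distinct prime factors has at least $2^w$ divisors. In particular, $\nu(A_m)\le\tau(m)K/T$.

*Step 3: Irregular periods.* With $r=\lceil2/\eta\rceil$, (F2) gives

$$
\sum_{m:\ \tau(m)>L^\eta}\tau(m)\le L^{-\eta r}\sum_m\tau(m)^{r+1}\le KL^{-2+o(1)}.
$$

The other irregular periods are $L^\gamma$-smooth. By Lemma 3, their values of $\tau(m)$ sum to at most $KL^{\eta-1/(4\gamma)+o(1)}\le KL^{-3/2}$. Hence the irregular blocks have total $\nu$-measure $O(L^{-3/2}K^2/T)=o(1)$.

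*Step 4: Regular periods.* Fix $p>L^\gamma$. For $m\in\mathcal R_p$, let $\tilde m$ be $m$ with all factors of $p$ removed. Let $a_m$ be the uniform conditional probability of $A_m$ given the coordinates before $p$. It depends only on $t\bmod\tilde m$. Also,

$$
\alpha_p\le\sum_{m\in\mathcal R_p}a_m,\qquad\sum_{m\in\mathcal R_p}\mathbb Ea_m\le\frac{N_pK}{T}.
$$

Take $m_1,\dots,m_i\in\mathcal R_p$ with $i<j$, allowing repetitions, and put $M=\operatorname{lcm}(\tilde m_1,\dots,\tilde m_i)$. Then $\tau(M)\le L^{\eta j}=L^{\gamma/2}$, and all prime factors of $M$ are below $p$. For $m\in\mathcal R_p$, the tower property and Lemma 1(a) give

$$
\mathbb E[a_m\mid t\bmod M]=\mathbb P(A_m\mid t\bmod M)\le\frac{K+g}{T},\qquad g=\gcd(m,M)\le\frac{2T}{p}.
$$

Terms with $g\le K$ sum to at most $2N_pK/T$. A divisor $g>K$ of $M$ divides at most one period, and the corresponding term is at most $2g/T\le4/p$. By (14),

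$$
\sum_{m\in\mathcal R_p}\mathbb E[a_m\mid t\bmod M]\le2L^{-\gamma}+\frac{4\tau(M)}p\le6L^{-\gamma/2}. \tag{17}
$$

Now expand $(\sum_ma_m)^j$. Applying (16) to each product costs a factor of at most $\prod_i\tau(m_i)\le L^{\gamma/2}$. The product $a_{m_1}\cdots a_{m_i}$ depends only on $t\bmod M$, so (17) lets us sum successively over $m_j,m_{j-1},\dots,m_2$. This gives

$$
\mathbb E_\nu\alpha_p^j\le L^{\gamma/2}\,\frac{N_pK}{T}\,\big(6L^{-\gamma/2}\big)^{j-1}.
$$

By (14), (15) and the choice of $j$,

$$
\sum_p\nu(B_p)=O_\gamma\big(L^{1+\gamma/2-(j-1)\gamma/2}\big)=O_\gamma(L^{-\gamma/2})=o(1).
$$

Together with Step 3, this shows that $K^*(T)>K$ for large $T$. Since $\gamma$ can be arbitrarily small, the lower bound follows.

*Proof of the upper bounds.* Suppose that $K\le T$ and that $[T,T+K/2]$ contains $N$ integers that are $y$-smooth. Use them as periods, with independent uniform offsets.

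At threshold $K$, each has $q_m\ge K/(4T)$. A given slot is therefore uncovered with probability at most $e^{-NK/(4T)}$. The lcm of the periods is at most $(2T)^y$. A union bound over one full cycle shows that

$$
NK>4Ty\log(2T)\quad\Longrightarrow\quad K^*(T)\le K. \tag{18}
$$

For (12), fix $0<\varepsilon<1/4$ and take $y=T^\varepsilon$ and $K=\lceil T^{1/2+2\varepsilon}\rceil$. By (F3), the condition in (18) holds for large $T$.

For (13), write $L=L(U)$ and take $y=L^{1/\sqrt2}$. By (F1), $\Psi(U,y)=UL^{-1/\sqrt2+o(1)}$. Multiply each of these integers by a power of two to move it into $[U,2U)$. Each image has $O(\log U)$ preimages, so $[U,2U)$ contains at least $UL^{-1/\sqrt2+o(1)}$ integers that are $y$-smooth.

Fix $\gamma>0$ and let $K=2\lceil\sqrt U L^{1/\sqrt2+\gamma}\rceil$. By the pigeonhole principle, some integer $T\in[U,2U)$ has $N\ge KL^{-1/\sqrt2+o(1)}$. Then $NK/T\ge yL^{2\gamma+o(1)}$, and (18) applies. Finally, $L(T)\sim L(U)$ and $\gamma$ is arbitrary. ∎

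### C. Discussions

Theorem 4 determines the exponent of $K^*(T)$ and shows that

$$
\frac12\le\liminf_{T\to\infty}\frac{\log\big(K^*(T)/\sqrt T\big)}{\sqrt{\log T\log\log T}}\le\frac1{\sqrt2}.
$$

We do not determine this constant, and we do not prove (13) for every $T$.

The two metrics depend on arithmetic in different ways. Common factors have a vanishing relative effect on the average excess AoI of consecutive periods. They are essential for a good hard bound: with pairwise coprime periods, all sensors eventually reach their peaks together, whatever the offsets.

## V. Connection Between Discrete-Time and Continuous-Time Systems

As in [7], let a slot last $1/\delta$ seconds, and let the minimum service time be $T_{\rm M}$ seconds, so that $T=\delta T_{\rm M}$. For fixed $n$, Theorem 3 and Proposition 1 give

$$
\lim_{\delta\to\infty}\frac{\mathcal E_{\rm D}(n,T)}{\delta}=\lim_{\delta\to\infty}\frac{\mathcal E_{\rm R}(n,T)}{\delta}=\frac{T_{\rm M}}{n+1}.
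$$

The continuous-time limit therefore shows no cost for using constant service times.

By (11), this agreement requires $\delta T_{\rm M}/n^2\to\infty$. With unlimited sensors, the optimal average excess AoI in seconds is $1/\delta$ for random service. For constant service it is asymptotic to $\sqrt{\pi T_{\rm M}/(2\delta)}$. Slotting thus causes errors of different orders in two systems with the same continuous-time limit.

## VI. Numerical Results

The following tables evaluate the formulas above. Table I shows that two sensors with periods $T$ and $T+1$ come within one slot of the random-service optimum.

**Table I. Average AoI with two sensors.**

| System | $T=10$ | $T=100$ |
|---|---|---|
| Equal periods, synchronized | 15.50 | 150.50 |
| Equal periods, one-slot offset [7] | 14.60 | 149.51 |
| Periods $T$ and $T+1$, any offset | 14.41 | 134.49 |
| Random service of at least $T$ slots, worst-offset optimum | 13.85 | 133.84 |

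Table II shows the transition in (9). At $n=2\sqrt T$, the limiting deterministic optimum is already within 1% of its floor, while random service continues to benefit from further sensors.

**Table II. Limits as $T\to\infty$ with $n/\sqrt T\to c$.**

| $c$ | 0.25 | 0.5 | 1 | 2 | 4 |
|---|---|---|---|---|---|
| $\mathcal E_{\rm D}/\sqrt T$ | 4.124 | 2.245 | 1.462 | 1.264 | 1.253 |
| $\mathcal E_{\rm D}/\mathcal E_{\rm R}$ | 1.031 | 1.122 | 1.462 | 2.528 | 5.013 |

## VII. Conclusion

We studied start offsets for slotted parallel zero-wait sensors whose services take at least $T$ slots. Among constant service times, consecutive periods give asymptotically optimal protection of the average excess AoI against bad offsets. They match random service exactly when $n=o(\sqrt T)$, and with more sensors their performance saturates at $\sqrt{\pi T/2}$. With distinct periods and optimized offsets, the least maximum excess AoI has the same exponent $1/2$, but it exceeds $\sqrt T$ by more than any power of $\log T$. The precise size of that factor remains open.

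## Appendix

### A. Proof of Lemma 1

(a) Given $t\bmod M$, the residue $t\bmod m$ is uniform on one class modulo $g$. This class has $m/g$ elements. The block $A_m$ starts at $\phi$ and contains $\lfloor\ell_m/g\rfloor$ of them, plus one more exactly when the indicator in (2) equals one. This proves (2).

The indicator has mean $\theta=(\ell_m\bmod g)/g\le\ell_m/g$. So the deviation from $q_m$ is at most $g/m$, and the variance is $(g/m)^2\theta(1-\theta)\le gq_m/m$.

(b) Condition on $t\equiv t_0\pmod g$ and write $t=t_0+gz$. The two events depend on $z$ modulo the coprime integers $m/g$ and $m'/g$, so they are conditionally independent. Their covariance therefore equals that of their conditional probabilities. Part (a) gives the bound. ∎

### B. Proof of Lemma 2

(a) Condition on $t\equiv t_0\pmod Q$ and write $t=t_0+Qz$. The event $A_m$ depends on $z$ modulo $m/s_m$.

These moduli are pairwise coprime. Suppose a prime $p$ divided both $m/s_m$ and $m'/s_{m'}$, and let $p^v$ be the exact power of $p$ dividing $Q$. Then $p^{v+1}$ would divide $m-m'$. This is impossible because $p^{v+1}>n>|m-m'|>0$.

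(b) Among $n$ consecutive integers, at most $\lfloor n/p^v\rfloor+1$ are divisible by $p^v$. Hence

$$
\sum_m\log s_m\le\sum_{p^v\le n}\big(\lfloor n/p^v\rfloor+1\big)\log p=\log n!+\log Q.
$$

Chebyshev's estimate $\log Q=O(n)$ completes the proof.

(c) Let $\mathcal G$ be the set of periods with $s_m\le T^{3/4}$. By (b) and $n\le\sqrt T$, we have $|\mathcal G|\ge n/4$ for large $T$. Put

$$
Y_m=\mathbb P(A_m\mid t\bmod Q),\qquad Y=\sum_{m\in\mathcal G}Y_m,\qquad\lambda=\mathbb EY.
$$

For $2n\le k\le T$, each $q_m\ge k/(4T)$. Thus $\lambda\ge k/(16\sigma)$.

Lemma 1(a) gives $\operatorname{Var}Y_m\le T^{-1/4}q_m$ for $m\in\mathcal G$. By (a), the covariance of $Y_m$ and $Y_{m'}$ for $m\ne m'$ equals that of $A_m$ and $A_{m'}$. Since $\gcd(m,m')<n$, Lemma 1(b) bounds it by $n^2/T^2$. Therefore

$$
\operatorname{Var}Y\le T^{-1/4}\lambda+n^4/T^2\le T^{-1/4}\lambda+1.
$$

Conditional independence and Chebyshev's inequality now give

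$$
\mathbb P(X>k)\le\mathbb E\prod_{m\in\mathcal G}(1-Y_m)\le\mathbb Ee^{-Y}\le e^{-\lambda/2}+\frac{4T^{-1/4}}{\lambda}+\frac4{\lambda^2}.
$$

Since $e^{-\lambda/2}=O(\lambda^{-2})$, the claim follows. ∎

### C. Proof of Lemma 3

Put $y=L^a$. Every $y$-smooth integer greater than $J$ has a $y$-smooth divisor $d\in(J/y,J]$, obtained by removing prime factors one at a time. The interval contains at most $J/d+1\le2J/d$ multiples of $d$. The required count is therefore at most

$$
2J\sum_{\substack{J/y<d\le J\\ d\ \text{is }y\text{-smooth}}}\frac1d .
$$

Cover the range by $O(\log T)$ intervals $(z/2,z]$, each with $z=T^{1/2+o(1)}$. For $u=\log z/\log y$ we have, uniformly,

$$
u\log u=\Big(\frac1{4a}+o(1)\Big)\log L.
$$

By (F1), each interval contributes at most $2\Psi(z,y)/z=L^{-1/(4a)+o(1)}$ to the sum. Since $\log T=L^{o(1)}$, the lemma follows. ∎
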